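# Exact range conditions for split equilibrium problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split equilibrium problem with linear operator $A:E_1\to E_2$ can be treated by replacing the bifunction $H$ on $Q\subset E_2$ with its pull-back $H(A\cdot,A\cdot)$. This step has been justified under the condition $Q\subset A(E_1)$. Let the spaces be reflexive, let $0\in Q$, and let $K$ be the part of $Q$ in the unit ball. We prove that the pull-back has no false solutions, for every bifunction satisfying the standard conditions (A1)–(A4), if and only if $K\subset A(E_1)-\frac12K$. We then characterize the sets $Q$ for which this forces $Q\subset A(E_1)$. For $1<p<\infty$, order intervals of $\ell^p$ have this property, while nontrivial order intervals of $L^p[0,1]$ do not. The positive cone of $\ell^p$ does not have it, but the positive cone of the dual of a space of Gowers does. As an application, we obtain the optimal range hypothesis in a weak convergence theorem of Guo, Ping, Zhao and Cho.

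**Keywords:** Split equilibrium problem, operator range, Lavrentiev phenomenon, basic sequence, Banach space.

**2020 MSC:** 47H05, 47J25, 46B10, 49J45.

## 1. Introduction

All spaces in this paper are real. Let $C$ be a nonempty closed convex subset of a Banach space. The equilibrium problem for $F:C\times C\to\mathbb R$ has the solution set
$$EP(F)=\{z\in C: F(z,y)\ge0,\ \forall y\in C\}.$$
It is usually studied under the following conditions [3]:

- (A1) $F(x,x)=0$ for all $x\in C$;
- (A2) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$;
- (A4) $F(x,\cdot)$ is convex and lower semi-continuous for all $x\in C$.

Let $C\subset E_1$ and $Q\subset E_2$ be closed and convex, let $F$ and $H$ be bifunctions on $C$ and $Q$, and let $A:E_1\to E_2$ be bounded and linear. The split equilibrium problem is to find a point of
$$\Omega=EP(F)\cap A^{-1}(EP(H)).$$
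In Hilbert spaces, Kazmi and Rizvi [12], Bnouhachem [4] and Wang et al. [21] solved it by algorithms built on the step
$$u_n=T^F_{r_n}\big(x_n+\gamma A^*(T^H_{r_n}-I)Ax_n\big),$$
where $T^F_r$ and $T^H_r$ are the resolvents of $F$ and $H$.

In 2017, Guo, Ping, Zhao and Cho [8] took another route, in which $A^*$ does not appear. They used the *pull-back*
$$H^A(x,y)=H(Ax,Ay),\qquad x,y\in U:=A^{-1}(Q),$$
which inherits (A1)–(A4) from $H$. For a relatively nonexpansive mapping $S:C\to C$ (see Section 2), their iteration is
$$\begin{cases}x_1\in E_1,\quad v\in U,\quad U_n=\{x\in U:\|x-v\|\le n\},\\ u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jx_n\rangle\ge0,\ \forall y\in C,\\ z_n\in U_n,\quad H^A(z_n,y)+\frac1{s_n}\langle y-z_n,Jz_n-Ju_n\rangle\ge0,\ \forall y\in U_n,\\ x_{n+1}=J^{-1}\big(\alpha_nJu_n+(1-\alpha_n)JS\Pi_Cz_n\big).\end{cases}\tag{1.1}$$
One always has $A^{-1}(EP(H))\subset EP(H^A)$. The inclusion can be strict, because $H^A$ sees only the points of $Q$ in the range of $A$. In [8, Theorem 4.2] this is prevented by the hypothesis
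$$Q\subset A(E_1).\tag{1.2}$$
This is a severe restriction. If $Q$ is a ball or the positive cone of $L^p$, it says that $A$ is surjective.

Suppose $U\ne\emptyset$. We call the pair $(A,Q)$ *exact* if $EP(H^A)=A^{-1}(EP(H))$ for every $H$ satisfying (A1)–(A4) on $Q$. Two questions arise. Which pairs are exact? For which sets $Q$ is (1.2) really necessary?

In this paper, we answer both questions for reflexive spaces. Normalize by translation so that $0\in Q$, and put $K=\{q\in Q:\|q\|\le1\}$. Theorem 3.2 shows that $(A,Q)$ is exact if and only if
$$K\subset A(E_1)-\tfrac12K.\tag{1.3}$$
If $Q\cap A(E_1)$ has more than one point, then (1.3) remains necessary when only solvable split problems are considered.

Theorem 4.1 answers the second question in terms of the Banach space $Z$ generated by the support function $\sigma$ of $K$. An exact pair violating (1.2) exists if and only if $Z$ has an infinite-dimensional subspace with separable dual on which $\sigma$ is equivalent to the norm. The requirement on $\sigma$ can always be met if $Z$ contains $c_0$ or some $\ell^p$, $1<p<\infty$ (Theorem 4.4). It cannot be omitted in general (Theorem 4.5). Sections 5 and 6 apply these results to the iteration (1.1) and to cones, boxes and compact operators.

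For $H(z,w)=f(w)-f(z)$, a false solution is an instance of the Lavrentiev phenomenon. There is a large literature on this phenomenon for integral functionals; see [13]. Hintermüller, Rautenberg and Rösel [9] studied when a convex set meets a dense subspace in a dense subset. László [14] gave conditions under which the infimum of a function over a dense set is its global infimum. Density does not suffice for exactness (Example 6.4). The sufficiency of (1.3) rests on a Baire category argument of the kind used for constraint qualifications by Robinson [17] and Attouch and Brézis [2]; see also [15] for the use of intrinsic topologies. Section 4 uses Kato's idea of finding a subspace on which an operator is small [11]. It also uses the construction of dense subspaces from sequences of functionals, familiar from the separable quotient problem [6, 19]. We have not found the two characterizations in the literature.

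## 2. Preliminaries

From now on, $E_1$ and $E_2$ are reflexive, with closed unit balls $B_1$ and $B_2$. The operator $A:E_1\to E_2$ is bounded and linear, $R=A(E_1)$, and $Q\subset E_2$ is closed and convex with $Q\cap R\neq\emptyset$. Translating $Q$ by an element of $R$ affects neither exactness nor (1.2). So, except in Section 5, **we assume that $0\in Q$**. Put
$$K=Q\cap B_2,\qquad \sigma(a)=\max_{q\in K}\langle q,a\rangle,\qquad |a|=\max\{\sigma(a),\sigma(-a)\}\qquad(a\in E_2^*).$$
The set $K$ is weakly compact and $\sigma\geq0$ is sublinear. Each $y\in Q$ lies in $\max\{1,\|y\|\}K$.

Let $Z$ be the completion of $E_2^*$ under the seminorm $|\cdot|$, after factoring out its kernel. We use the same letter for an element of $E_2^*$ and its image in $Z$. The functional $\sigma$ is $1$-Lipschitz for $|\cdot|$, so it extends to $Z$.

**Lemma 2.1.** *We have $Z^*=\operatorname{span}Q$, with unit ball $\operatorname{conv}(K\cup-K)$.*

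*Proof.* The seminorm $|\cdot|$ is the support function of the weakly compact set $\operatorname{conv}(K\cup-K)$. By reflexivity and separation, the linear functionals on $E_2^*$ dominated by $|\cdot|$ are exactly the points of this set. ∎

The next lemma is the formula for the conjugate of a sum. It applies because $0\in Q\cap\operatorname{int}B_2$.

**Lemma 2.2** ([18]). *Each $a\in E_2^*$ can be written as $a=b+c$ with $\sup_{z\in Q}\langle z,b\rangle+\|c\|=\sigma(a)$.*

Call a normalized basic sequence $\{w_n\}$ *good* if its basis constant is at most $2$. Then $\max_n|t_n|\le4\|\sum t_nw_n\|$ for all finite sums.

**Lemma 2.3** ([1, 16]). *Let $X$ be an infinite-dimensional Banach space.*

1. *If $X_1\supset X_2\supset\cdots$ are closed subspaces of finite codimension, there is a good basic sequence with $w_n\in X_n$.*
2. *Every normalized weakly null sequence in $X$ has a good basic subsequence.*
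3. *A basis $\{w_n\}$ of $X$ is called shrinking if the norm of each $\psi\in X^*$ on $\operatorname{span}\{w_n:n\ge N\}$ tends to $0$ as $N\to\infty$. If $X$ has a shrinking basis, then $X^*$ is separable.*
4. *If $X$ has a basis, $W\subset X$ is an infinite-dimensional closed subspace and $\delta>0$, there are a normalized block sequence $\{d_n\}$ and a linear map $T:\operatorname{span}\{d_n\}\to W$ with $\|Tx-x\|\le\delta\|x\|$.*

**Lemma 2.4** ([7]; see [5, Sections 1.2 and 2.1]). *There is a reflexive Banach space $G$ with a normalized $1$-unconditional basis in which no two disjointly supported infinite-dimensional block subspaces are isomorphic.*

The remaining facts are used only in Section 5. Let $E$ be uniformly convex and uniformly smooth, with duality mapping $J$. Then $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. A mapping $S:C\to C$ is *relatively nonexpansive* if:

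- $\operatorname{Fix}(S)\neq\emptyset$;
- $\phi(p,Sx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(S)$ and $x\in C$;
- $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in\operatorname{Fix}(S)$.

**Lemma 2.5** ([3, 20]). *Let $F$ satisfy (A1)–(A4) on a nonempty closed convex set $C\subset E$. A point $z\in C$ belongs to $EP(F)$ if and only if $F(y,z)\le0$ for all $y\in C$. For $x\in E$ and $r>0$, there is a unique $z\in C$ such that $F(z,y)+\frac1r\langle y-z,Jz-Jx\rangle\ge0$ for all $y\in C$. It satisfies*
$$\phi(p,z)+\phi(z,x)\le\phi(p,x),\qquad\forall p\in EP(F).$$
*If $F=0$, then $z=\Pi_Cx$.*

**Lemma 2.6** ([10, 22]). *If $\{x_n\}$ and $\{y_n\}$ are bounded in $E$ and $\phi(x_n,y_n)\to0$, then $x_n-y_n\to0$. For each ball of $E^*$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that, for $a,b$ in the ball and $t\in[0,1]$,*
$$\|ta+(1-t)b\|^2\le t\|a\|^2+(1-t)\|b\|^2-t(1-t)g(\|a-b\|).$$

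## 3. Exactness theorems

**Lemma 3.1.** *Suppose that $K\subset R-\theta K$ for some $\theta\in(0,1)$. Then $Q\subset R-\epsilon K$ and $Q\subset R+\epsilon K$ for every $\epsilon>0$.*

*Proof.* Since $R$ is a subspace, iteration gives $K\subset R+(-\theta)^mK$ for all $m\ge1$. The sets $tK$ increase with $t\geq0$, and each point of $Q$ lies in one of them. Now take $m$ large, first odd and then even. ∎

**Theorem 3.2.** *Let $E_1,E_2$ be reflexive and $0\in Q$. The following are equivalent:*

- *(i) $(A,Q)$ is exact;*
- *(ii) $\inf_{Q\cap R}f=\inf_Qf$ for every lower semi-continuous convex $f:Q\to\mathbb R$;*
- *(iii) $K\subset R-\theta K$ for some, equivalently for every, $\theta\in(0,1)$;*
- *(iv) if $\{a_n\}\subset E_2^*$, $\|A^*a_n\|\to0$ and $\sup_n\sigma(a_n)<\infty$, then $\langle y,a_n\rangle\to0$ for all $y\in Q$.*

*If $Q\cap R$ has more than one point, they are also equivalent to:*

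- *(v) $EP(H^A)=A^{-1}(EP(H))$ for every $H$ satisfying (A1)–(A4) with $A^{-1}(EP(H))\ne\emptyset$.*

*Proof.* The two forms of (iii) agree by Lemma 3.1. Clearly (i) implies (v).

(iii)⇒(ii). The closed sets $\{f\le k\}$, $k\in\mathbb N$, cover $Q$. By Baire's theorem, some $k$ bounds $f$ from above on a relative neighborhood of some $q_0\in Q$. Hence there is $\tau\in(0,1)$ such that $f\le k$ on $(1-\tau)q_0+\tau K\subset Q$.

Let $y\in Q$ and $s\in(0,1)$. The point $(1-s)y+s(1-\tau)q_0$ belongs to $Q$, since $0\in Q$. By Lemma 3.1, there is $q\in K$ such that
$$z=(1-s)y+s\big((1-\tau)q_0+\tau q\big)\in R.$$
Then $z\in Q\cap R$ and $f(z)\le(1-s)f(y)+sk$. Letting $s\to0$ gives (ii).

(ii)⇒(i). If $x\in EP(H^A)$, then $H(Ax,\cdot)\ge0$ on $Q\cap R$. By (ii), this holds on all of $Q$.

(iii)⇒(iv). Let $y\in Q$ and $\epsilon>0$. By Lemma 3.1, $y=Ax-\epsilon q=Ax'+\epsilon q'$ with $q,q'\in K$. Thus
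$$\langle x,A^*a_n\rangle-\epsilon\sigma(a_n)\le\langle y,a_n\rangle\le\langle x',A^*a_n\rangle+\epsilon\sigma(a_n).$$
Let $n\to\infty$ and then $\epsilon\to0$.

For the rest of the proof, suppose that (iii) fails. We show that (iv), (i) and (v) fail. Fix any $\theta\in(0,1)$ and choose $y\in K$ with $(y+\theta K)\cap R=\emptyset$. For each $n$, the weakly compact convex sets $y+\theta K$ and $nA(B_1)$ are disjoint. Separating them, we obtain $a_n\in E_2^*$ with
$$\langle y,a_n\rangle+\theta\sigma(a_n)+n\|A^*a_n\|<0.$$
After scaling,
$$\langle y,a_n\rangle=-1,\qquad\sigma(a_n)\le1/\theta,\qquad\|A^*a_n\|\le1/n.\tag{3.1}$$
So (iv) fails.

Put $f_0(z)=\sup_n\langle z,a_n\rangle$. By (3.1), $f_0$ is real-valued on $Q$, and
$$f_0(0)=0,\qquad f_0\ge0\ \text{ on }R,\qquad f_0(y)=-1.\tag{3.2}$$
A real-valued lower semi-continuous convex function is continuous on segments. Hence $H(z,w)=f_0(w)-f_0(z)$ satisfies (A1)–(A4). By (3.2), $0\in EP(H^A)$ and $0\notin EP(H)$. So (i) fails.

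Finally, suppose that there is $d\in Q\cap R$ with $d\ne0$. We first modify $f_0$ so that it has a continuous affine majorant. Write $a_n=b_n+c_n$ as in Lemma 2.2. Then $\|c_n\|\le1/\theta$, and $\langle z,b_n\rangle\le1/\theta$ for $z\in Q$. Passing to a subsequence, we may assume that $c_n\rightharpoonup c$.

By Mazur's theorem, some convex combinations $\tilde c_n$ of $c_n,c_{n+1},\dots$ converge to $c$ in norm. Let $\tilde a_n$ and $\tilde b_n$ be the corresponding combinations, and put $a_n'=\tilde b_n+c$. Then $\|a_n'-\tilde a_n\|\to0$. After discarding finitely many terms, we have
$$A^*a_n'\to0,\qquad\langle y,a_n'\rangle\le-\tfrac12,\qquad\langle z,a_n'\rangle\le h(z):=\tfrac1\theta+\langle z,c\rangle\quad(z\in Q).$$
Define
$$f(z)=\sup_n\big(\langle z,a_n'\rangle-|\langle d,a_n'\rangle|\big).$$
This function is convex and lower semi-continuous. It satisfies $f\le h$ on $Q$, $f\ge0$ on $R$, $f(0)=f(d)=0$ and $f(y)\le-\frac12$.

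Choose $\ell\in E_2^*$ with $\ell(d)=1$. For $z,w\in Q$ and $s\in\mathbb R$, put
$$L(z,s)=\min\{sf(z),sh(z)\},\qquad H(z,w)=L(w,\ell(z))-L(z,\ell(w)).$$
The function $L(z,\cdot)$ is concave and continuous. The function $L(\cdot,s)$ equals $sf$ for $s\ge0$ and $sh$ for $s<0$, so it is convex and lower semi-continuous. This gives (A4). Since $H(z,w)=-H(w,z)$, we also have (A1) and (A2). Moreover, $H(\cdot,w)=-H(w,\cdot)$ is continuous on segments, which gives (A3).

For all $w\in Q$,
$$H(0,w)=-\min\{0,\ell(w)h(0)\}\ge0.$$
Hence $0\in A^{-1}(EP(H))$. Since $h(d)\ge f(d)=0$, we also have
$$H(d,w)=f(w)-\min\{0,\ell(w)h(d)\}\ge f(w),$$
with equality when $\ell(w)\ge0$. Thus $H(d,\cdot)\ge0$ on $Q\cap R$, and every preimage of $d$ belongs to $EP(H^A)$. On the other hand, let $w=(1-t)d+ty$ with $t>0$ small. Then $\ell(w)>0$ and $H(d,w)=f(w)\le-t/2$. So $d\notin EP(H)$, and (v) fails. ∎

For bounded sets, exactness cannot fail by a small amount.

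**Corollary 3.3.** *Let $Q$ be bounded and suppose that $(A,Q)$ is not exact. For each $\gamma<\frac12$, there is a lower semi-continuous convex $f:Q\to[0,1]$ with $\min_Qf=0$ and $f>\gamma$ on $Q\cap R$. If $Q=-Q$, this is impossible for $\gamma=\frac12$.*

*Proof.* Rescale the norm of $E_2$ so that $K=Q$. By (3.1) and (3.2), the function $f=\frac\theta{1+\theta}\max\{f_0+1,0\}$ takes values in $[0,1]$, vanishes at $y$, and is at least $\frac\theta{1+\theta}$ on $Q\cap R$. Take $\theta$ close to $1$.

If $Q=-Q$ and a convex $f:Q\to[0,1]$ vanishes at $y$, then $f(0)\le\frac12(f(y)+f(-y))\le\frac12$. ∎

**Corollary 3.4.** *If $(A,Q)$ is exact, there is $M>0$ such that*
$$|a|\le M\big(\|A^*a\|+\sigma(a)\big),\qquad\forall a\in E_2^*.\tag{3.3}$$

*Proof.* Otherwise there are $a_n$ with $|a_n|=n$ and $\|A^*a_n\|+\sigma(a_n)\to0$. By Theorem 3.2(iv) and Lemma 2.1, $\{a_n\}$ is weakly null in $Z$. It is therefore bounded in $Z$, a contradiction. ∎

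## 4. Rigidity theorems

We call a closed convex set $Q\ni0$ in $E_2$ *rigid* if, for every reflexive $E_1$ and every bounded linear $A:E_1\to E_2$, exactness of $(A,Q)$ implies $Q\subset A(E_1)$. Thus the rigid sets are those for which the hypothesis (1.2) cannot be weakened.

**Theorem 4.1.** *Let $E_2$ be reflexive and $0\in Q$. The following are equivalent:*

- *(i) $Q$ is not rigid;*
- *(ii) there are an infinite-dimensional closed subspace $W\subset Z$ and $\kappa>0$ such that $W^*$ is separable and $\sigma(w)\ge\kappa|w|$ for all $w\in W$.*

*If (ii) holds, there is an exact pair with $Q\not\subset A(E_1)$ in which $A$ is injective and $E_1$ is a closed subspace of $E_2\oplus_2\ell^2$. In particular, $E_1$ is a Hilbert space, or is uniformly convex and uniformly smooth, whenever $E_2$ is.*

*Proof.* (i)⇒(ii). Let $(A,Q)$ be exact with $Q\not\subset R$, and let $M$ be as in (3.3). Suppose that $|a|\le m\|A^*a\|$ for some $m$ and all $a$. Comparing support functions gives $K\subset mA(B_1)$, and so $Q\subset R$, which is false. Hence there are $a_n\in E_2^*$ with $|a_n|=1$ and $A^*a_n\to0$.

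By Theorem 3.2(iv) and Lemma 2.1, $\{a_n\}$ is weakly null in $Z$. By Lemma 2.3(2), we may assume that it is a good basic sequence in $Z$ and that $\|A^*a_n\|\le2^{-n}/(8M)$. For a finite sum $a=\sum_{n\ge N}t_na_n$, we obtain
$$\|A^*a\|\le4|a|\sum_{n\ge N}\|A^*a_n\|\le\frac{2^{-N}}M|a|.\tag{4.1}$$
Let $W$ be the closed span of $\{a_n\}$ in $Z$. From (3.3) and (4.1) with $N=1$, we get $|a|\le2M\sigma(a)$. This inequality extends to $W$ by continuity.

Now let $u_N\in\operatorname{span}\{a_n:n\ge N\}$ with $|u_N|=1$. By (4.1), $A^*u_N\to0$. So $\{u_N\}$ is weakly null in $Z$, again by Theorem 3.2(iv). Since the $u_N$ were arbitrary, $\{a_n\}$ is a shrinking basis of $W$. Hence $W^*$ is separable.

(ii)⇒(i). Let $\{\psi_k\}$ be dense in $W^*$. By Lemma 2.3(1), there is a good basic sequence $\{w_n\}$ in $W$ with $\psi_k(w_n)=0$ for $k\le n$. Choose $b_n\in E_2^*$ with $|b_n-w_n|\le2^{-n}$. Define
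$$E_1=\Big\{x\in E_2:\ \|x\|_{E_1}^2:=\|x\|^2+\sum_nn^2\langle x,b_n\rangle^2<\infty\Big\},$$
and let $A:E_1\to E_2$ be the inclusion. The map $x\mapsto\big(x,(n\langle x,b_n\rangle)_n\big)$ identifies $E_1$ with a closed subspace of $E_2\oplus_2\ell^2$.

If $Q\subset E_1$, then $\{nb_n\}$ is weakly bounded in $Z$ by Lemma 2.1, and hence bounded. This contradicts $|b_n|\ge\frac12$. So $Q\not\subset A(E_1)$.

It remains to verify (1.3). Fix $y\in K$, and regard it as a functional of norm at most $1$ on $Z$. Put
$$\eta_N=\min_{k\le N}\big\|y|_W-\psi_k\big\|_{W^*},$$
so that $\eta_N\to0$. Consider finite sums $a=\sum_{n\ge N}t_nb_n$ and $w=\sum_{n\ge N}t_nw_n$. Then $|a-w|\le2^{3-N}|w|$, and $\psi_k(w)=0$ for $k\le N$. Therefore
$$|\langle y,a\rangle|\le(\eta_N+2^{3-N})|w|,\qquad\sigma(a)\ge(\kappa-2^{3-N})|w|.$$
For a sufficiently large $N$, it follows that
$$-2\langle y,a\rangle\le\sigma(a),\qquad\forall a\in\operatorname{span}\{b_n:n\ge N\}.$$
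By the Hahn–Banach theorem, the left-hand side extends to a linear functional on $E_2^*$ dominated by $\sigma$. By reflexivity and separation, this functional is a point $q\in K$. Then $\langle y+\frac12q,b_n\rangle=0$ for all $n\ge N$, so $y+\frac12q\in E_1$. Thus (1.3) holds, and $(A,Q)$ is exact. ∎

If $Q=-Q$, then $\sigma=|\cdot|$, and we obtain the following.

**Corollary 4.2.** *A symmetric closed convex set $Q\subset E_2$ is rigid if and only if $Z$ has no infinite-dimensional closed subspace with separable dual.*

Without symmetry, the inequality in Theorem 4.1(ii) is a further requirement. In the classical sequence spaces, it can always be met by passing to a subspace.

**Lemma 4.3.** *Let $X=\ell^p$, $1<p<\infty$, or $X=c_0$. Let $\tau:X\to[0,\infty)$ be sublinear, and suppose that for some $m,M>0$,*
$$m\|x\|\le\max\{\tau(x),\tau(-x)\}\le M\|x\|,\qquad\forall x\in X.$$
*Then there are an infinite-dimensional closed subspace $W\subset X$ and $\kappa>0$ such that $\tau(w)\ge\kappa\|w\|$ on $W$.*

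*Proof.* Suppose not. Since $\tau$ is continuous, the linear span of every block sequence contains unit vectors at which $\tau$ is arbitrarily small. Let $p'$ be the conjugate exponent of $p$, with $p=\infty$ and $p'=1$ for $c_0$.

Call $r>0$ *admissible* if, for all $N$ and $\epsilon>0$, there are finitely supported $x,y$ with supports in $[N,\infty)$ such that
$$\|x\|=1,\qquad\|y\|\le r,\qquad\tau(x)<\epsilon,\qquad\tau(y-x)<\epsilon.\tag{4.2}$$
Taking $y=x$, we see that $1$ is admissible. Also, (4.2) gives $\tau(-x)\le\tau(y-x)+\tau(-y)<\epsilon+Mr$. So every admissible number is at least $m/M$.

We claim that if $r$ is admissible, then so is $(1+r^{-p'})^{-1/p'}$. It then follows that $k^{-1/p'}$ is admissible for every $k\in\mathbb N$, which is a contradiction.

Fix $N$ and $\epsilon$. Choose pairs $(x_n,y_n)$ satisfying (4.2) with $2^{-n}\epsilon$ in place of $\epsilon$, supported in successive disjoint intervals of $[N,\infty)$. Apply the assumption to the block sequence $\{x_{2n-1}-x_{2n}\}$. We obtain a finitely supported sequence $(t_n)$ with $\|(t_n)\|_X=1$ and
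$$\tau\Big(\sum_nt_n(x_{2n-1}-x_{2n})\Big)<\epsilon.$$
Write $t_n(x_{2n-1}-x_{2n})=|t_n|(x_{i(n)}-x_{j(n)})$, where $\{i(n),j(n)\}=\{2n-1,2n\}$. Put
$$x=\sum_n|t_n|x_{j(n)},\qquad x'=\sum_n|t_n|x_{i(n)},\qquad y'=\sum_n|t_n|y_{i(n)}.$$
Then $\|x\|=1$, $\|y'\|\le r$, and $x$ and $y'$ have disjoint supports. Since $|t_n|\le1$, we have $\tau(x)<\epsilon$ and
$$\tau(y'-x)\le\tau(y'-x')+\tau(x'-x)<2\epsilon.$$
Let $\lambda=(1+r^{-p'})^{-1}$ and $y=\lambda x+(1-\lambda)y'$. Then $\tau(y-x)=(1-\lambda)\tau(y'-x)<2\epsilon$. By disjointness,
$$\|y\|\le\big\|(\lambda,(1-\lambda)r)\big\|_p=(1+r^{-p'})^{-1/p'}.$$
This proves the claim. ∎

**Theorem 4.4.** *If $Z$ contains an isomorphic copy of $c_0$ or of $\ell^p$ for some $1<p<\infty$, then $Q$ is not rigid. If every infinite-dimensional closed subspace of $Z$ contains an isomorphic copy of $\ell^1$, then $Q$ is rigid.*

*Proof.* In the first case, apply Lemma 4.3 to the restriction of $\sigma$ to the copy. The resulting subspace has separable dual, so Theorem 4.1(ii) holds. In the second case, no infinite-dimensional closed subspace of $Z$ has separable dual. ∎

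The next theorem shows that rigidity is not determined by the space $Z$ alone.

**Theorem 4.5.** *Let $G$ be the space in Lemma 2.4, and let $Q$ be the positive cone of $E_2=G^*$. Then $Q$ is rigid, so $(A,Q)$ is exact if and only if $A$ is surjective. Moreover, there is a compact convex set $Q'\ni0$ in $\ell^2$ such that $Q'$ is rigid and $Q'-Q'$ is not.*

*Proof.* Here $\sigma(a)=\|a^+\|$, and $Z$ is $G$ with an equivalent norm. Suppose that $Q$ is not rigid. Then $\|w^+\|\ge\kappa'\|w\|$ on some infinite-dimensional closed subspace of $G$, with $\kappa'>0$. The function $x\mapsto\|x^+\|$ is $1$-Lipschitz. So Lemma 2.3(4) gives $\kappa>0$ and a normalized block sequence $\{d_n\}$ such that $\|x^+\|\ge\kappa\|x\|$ on its span.

Let $x=\sum t_nd_n$ be a finite sum with $t_n\ge0$. Then $x^\pm=\sum t_nd_n^\pm$. Applying the inequality to $x$ and to $-x$, we get
$$\kappa\Big\|\sum t_nd_n^-\Big\|\le\Big\|\sum t_nd_n^+\Big\|\le\kappa^{-1}\Big\|\sum t_nd_n^-\Big\|.$$
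By unconditionality, this holds for all real $t_n$. Also $\|d_n^\pm\|\ge\kappa$. Thus $\{d_n^+\}$ and $\{d_n^-\}$ span isomorphic, disjointly supported, infinite-dimensional block subspaces. This contradicts Lemma 2.4. Hence $Q$ is rigid. Since $Q-Q=E_2$, the condition (1.2) means that $A$ is surjective.

For the last assertion, define $T:G^*\to\ell^2$ by $Tz=(2^{-n}z_n)_n$. This operator is compact and injective, and $\|T\|\le1$. Put $Q'=T(K)$, which is compact and convex. Its support function is $\sigma\circ T^*$, and $T^*$ has dense range in $G$. So $Q'$ generates the same pair $(Z,\sigma)$ as $Q$, and it is rigid by Theorem 4.1. The symmetric set $Q'-Q'$ generates a space isomorphic to $G$, which has separable dual. By Corollary 4.2, it is not rigid. ∎

## 5. Weak convergence theorems

In this section, we do not assume that $0\in Q$. The convergence argument below follows [8, 20]; the new point is the equivalence.

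**Theorem 5.1.** *Let $E_1$ be uniformly convex and uniformly smooth with weakly sequentially continuous duality mapping, and let $E_2$ be reflexive. Suppose that $Q\cap A(E_1)$ has more than one point. Let $\inf r_n>0$, $\inf s_n>0$, $\{\alpha_n\}\subset(0,1)$ and $\liminf\alpha_n(1-\alpha_n)>0$. The following are equivalent:*

- *(i) $(A,Q)$ is exact;*
- *(ii) for every closed convex $C\subset E_1$, all $F,H$ satisfying (A1)–(A4), every relatively nonexpansive $S:C\to C$ with $\Omega\cap\operatorname{Fix}(S)\ne\emptyset$, and all $x_1\in E_1$ and $v\in U$, the sequence (1.1) converges weakly to a point of $\Omega\cap\operatorname{Fix}(S)$.*

*Proof.* (i)⇒(ii). By exactness, $\Omega\cap\operatorname{Fix}(S)$ equals
$$\Gamma=EP(F)\cap EP(H^A)\cap\operatorname{Fix}(S).$$
Put $w_n=\Pi_Cz_n$. Let $p\in\Gamma$ and $n\ge\|p-v\|$. Then $p$ solves the equilibrium problem for $H^A$ on $U_n$. Lemma 2.5 gives
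$$\phi(p,u_n)\le\phi(p,x_n)-\phi(u_n,x_n),$$
$$\phi(p,Sw_n)\le\phi(p,w_n)\le\phi(p,u_n)-\phi(z_n,u_n)-\phi(w_n,z_n).$$
By convexity of $\|\cdot\|^2$, we get $\phi(p,x_{n+1})\le\phi(p,x_n)$ for these $n$. So $\{\phi(p,x_n)\}$ converges, and all the sequences involved are bounded. By Lemma 2.6,
$$\begin{aligned}\phi(p,x_{n+1})\le{}&\phi(p,x_n)-\phi(u_n,x_n)-(1-\alpha_n)\big(\phi(z_n,u_n)+\phi(w_n,z_n)\big)\\&-\alpha_n(1-\alpha_n)g(\|Ju_n-JSw_n\|).\end{aligned}$$
Hence $u_n-x_n$, $z_n-u_n$, $w_n-z_n$ and $u_n-Sw_n$ tend to $0$.

Let $\bar x$ be the weak limit of a subsequence of $\{x_n\}$. Then $\bar x\in C\cap U$. Also $\bar x\in\operatorname{Fix}(S)$, since $w_n-Sw_n\to0$. For $y\in U$ and $n\ge\|y-v\|$, (A2) gives
$$H^A(y,z_n)\le\frac1{s_n}\langle y-z_n,Jz_n-Ju_n\rangle\to0.$$
By (A4), $H^A(y,\bar x)\le0$. So $\bar x\in EP(H^A)$ by Lemma 2.5. In the same way, $\bar x\in EP(F)$. Thus $\bar x\in\Gamma$.

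If $\bar x$ and $\hat x$ are two such limits, then $\phi(\bar x,x_n)-\phi(\hat x,x_n)$ converges. Hence $\langle\bar x-\hat x,Jx_n\rangle$ converges. Weak sequential continuity of $J$ gives $\langle\bar x-\hat x,J\bar x-J\hat x\rangle=0$, so $\bar x=\hat x$.

(ii)⇒(i). Suppose that $(A,Q)$ is not exact. By Theorem 3.2(v), after a translation, there are $H$ with $A^{-1}(EP(H))\ne\emptyset$ and a point $x_1\in EP(H^A)\setminus A^{-1}(EP(H))$. Take $C=E_1$, $F=0$, $S=I$ and $v=x_1$. Then $\Omega\ne\emptyset$, but $x_n=u_n=z_n=x_1\notin\Omega$ for all $n$. ∎

**Remark 5.2.** Theorem 5.1 replaces (1.2) in [8, Theorem 4.2] by the weakest possible condition on $(A,Q)$. The strong convergence result [8, Theorem 3.1] is stated with no range hypothesis, but it needs one. Take $E_1=C=\mathbb R$, $E_2=Q=\mathbb R^2$, $Ax=(x,0)$, $F=0$, $S=I$ and $H(z,w)=z_1w_2-z_2w_1$. Then $\Omega=\{0\}$ and $H^A=0$. With $x_1=v=1$, the sequence of that theorem is constantly $1$.

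## 6. Applications

We return to the normalization $0\in Q$.

**Theorem 6.1.** *Let $E_1,E_2$ be reflexive and $\operatorname{span}Q=E_2$.*

1. *$(A,Q)$ is exact if and only if $A$ has dense range and $0\in\operatorname{int}(A(E_1)-Q)$.*
2. *If $\operatorname{int}Q\ne\emptyset$, then $(A,Q)$ is exact if and only if $A$ has dense range.*
3. *If $A$ is compact and $\operatorname{int}Q=\emptyset$, then $(A,Q)$ is not exact.*

*Proof.* The closed convex set $\operatorname{conv}(K\cup-K)$ is absorbing, so it is a neighborhood of $0$. Hence $|\cdot|$ is equivalent to the norm of $E_2^*$.

(1) Suppose that $(A,Q)$ is exact. Lemma 3.1 gives $Q\subset\overline R$, so $R$ is dense. The convex set $R-K$ contains $K$ and $-K$, so it is a neighborhood of $0$.

Conversely, suppose that $R$ is dense and $0\in\operatorname{int}(R-Q)$. Then the weakly compact convex set $A(B_1)-K$ is absorbing, so it contains $\delta B_2$ for some $\delta>0$. By density, $E_2=R+\frac\delta2B_2\subset R-\frac12K$.

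(2) A dense range meets $\operatorname{int}Q$, so this follows from (1).

(3) Suppose that $(A,Q)$ is exact. Then $A$ is compact with dense range, so $E_2$ is separable. Let $\{q_k\}_{k\ge1}$ be dense in $K$, and put $q_0=\sum_{k\geq1}2^{-k}q_k\in K$. Since $\operatorname{int}K=\emptyset$, there are $p_n\notin K$ with $p_n\to q_0$. Choose $a_n\in E_2^*$ with $\|a_n\|=1$ and $\sigma(a_n)<\langle p_n,a_n\rangle$.

Passing to a subsequence, we may assume that $a_n\rightharpoonup a$. Then $\sigma(a)\le\langle q_0,a\rangle$, which forces $\langle q_k,a\rangle=\sigma(a)$ for all $k$. So $a$ is constant on $K$. Since $0\in K$ and $\operatorname{span}K=E_2$, we get $a=0$. Hence $\sigma(a_n)\to0$, and $A^*a_n\to0$ by compactness. This contradicts (3.3). ∎

Thus, for spanning sets, Robinson's constraint qualification [17] is necessary for exactness. In particular, no compact operator is exact for the positive cone of $\ell^p$ or $L^p[0,1]$, $1<p<\infty$. These cones are nevertheless not rigid, by Theorem 4.4, since $Z$ is $\ell^{p'}$ or $L^{p'}[0,1]$.

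**Theorem 6.2.** *Let $\mu$ be a $\sigma$-finite measure, $1<p<\infty$, and let $g,h\in L^p(\mu)$ be nonnegative. The box*
$$Q=\{z\in L^p(\mu):-g\le z\le h\}$$
*is rigid if and only if the measure $d\nu=(g+h)\,d\mu$ is purely atomic.*

*Proof.* Since $Q$ is bounded, $K\subset Q\subset\rho K$ for some $\rho\geq1$. Hence the seminorm defining $Z$ is equivalent to
$$\sup_{z\in Q}\langle z,a\rangle+\sup_{z\in Q}\langle z,-a\rangle=\|a\|_{L^1(\nu)}.$$
So $Z$ is isomorphic to $L^1(\nu)$. If $\nu$ is purely atomic, then $Z$ is finite-dimensional or isomorphic to $\ell^1$, and every infinite-dimensional closed subspace of $\ell^1$ contains $\ell^1$ [16]. Otherwise $Z$ contains $\ell^2$, by Khintchine's inequality. Now apply Theorem 4.4. ∎

We finish with two examples, one on each side of the criterion.

**Example 6.3.** Let $E_1=E_2=\ell^2$ and let $Q$ be the positive cone. Define $A$ by
$$A(e_{2n-1}+e_{2n})=e_{2n-1}+e_{2n},\qquad A(e_{2n-1}-e_{2n})=\tfrac1n(e_{2n-1}-e_{2n}).$$
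Its range $R=\{z\in\ell^2:\sum n^2(z_{2n-1}-z_{2n})^2<\infty\}$ is dense and proper, so (1.2) fails. Given $z\in\ell^2$, replace both $z_{2n-1}$ and $z_{2n}$ by their maximum, for each $n$. This gives a majorant of $z$ in $R$. Hence $R-Q=\ell^2$, and $(A,Q)$ is exact by Theorem 6.1. So Theorem 5.1 applies, although [8, Theorem 4.2] does not.

**Example 6.4.** Let $A$ be the embedding of the Sobolev space $W^{1,2}(-1,1)$ into $L^2(-1,1)$, and let $Q=\{z:-1\le z\le1\}$. Then $Q\cap R$ is dense in $Q$. The function $f(z)=\|z-\operatorname{sgn}\|_{L^\infty}$ is real-valued, convex and lower semi-continuous on $Q$. It is at least $1$ at every continuous function, while $f(0)=1$ and $f(\operatorname{sgn})=0$. For $H(z,w)=f(w)-f(z)$, the point $0$ therefore solves the pull-back problem but not the split problem.

The discontinuity of $f$ is essential here. If $H(z,\cdot)$ is continuous for each $z$, then density of $Q\cap R$ in $Q$ already gives $EP(H^A)=A^{-1}(EP(H))$.

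## 7. Conclusions

For reflexive spaces and the full class (A1)–(A4), the pull-back of a split equilibrium problem is exact precisely under the one-sided condition (1.3). Whether this condition reduces to $Q\subset A(E_1)$ is decided by the subspaces of $Z$ and the behavior of the support function on them. It does reduce for boxes in $\ell^p$ and for the positive cone of the dual of Gowers' space. It does not for nontrivial boxes in $L^p[0,1]$ or for the positive cones of $\ell^p$ and $L^p[0,1]$, $1<p<\infty$. We have not treated nonreflexive spaces. We also do not know a description of all Banach spaces in which the conclusion of Lemma 4.3 holds.
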